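\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Composite Proximal Alternating Linearized Minimization with Unbounded
Weights: A Sharp Condition for Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the variable metric composite proximal alternating linearized
minimization (CPALM) method, which handles a term $\phi\circ\psi$ by replacing the
concave function $\phi$ with a tangent. The known convergence theorem requires
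$\phi'$ to be locally Lipschitz and $\psi$ to be convex and Lipschitz. We remove
these requirements for data definable in an o-minimal structure. The function
$\phi$ may be multivariate, nondifferentiable and infinitely steep at the boundary,
and $\psi$ need only be continuous. If the slopes of $\phi$ obey a bound $\lambda$
with $\int_0\sqrt{\lambda(r)/r}\,dr<\infty$, which is automatic for semialgebraic
data, then every CPALM sequence with a limit point has finite length. The condition
is sharp: every definable bound $\lambda$ that violates it admits an instance whose
iterates accumulate on a whole circle. We also give conditions under which the
limit is a critical point, and an inertial extension.
\end{abstract}

\section{Introduction}

Our starting point is the two-block problem
\[
\min_{x,y}\;F(x,y)=f(x)+g(y)+H(x,y),
\]
with $f,g$ proper and lower semicontinuous and $H$ smooth. The PALM method of
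Bolte, Sabach and Teboulle \cite{BST} alternates proximal gradient steps in $x$ and
$y$. Its bounded sequences $z^k=(x^k,y^k)$ have finite length when $F$ has the
Kurdyka--{\L}ojasiewicz (KL) property. As in \cite{ABS}, the proof combines
sufficient decrease with the bound
\begin{equation}\label{relerr}
\dist\big(0,\partial F(z^{k+1})\big)\le C\|z^{k+1}-z^k\|.
\end{equation}

When $g=\phi\circ\psi$ with $\phi$ concave and increasing, the proximal map of $g$
is often unavailable. The CPALM method of Yashtini \cite{Y} uses the step
\[
y^{k+1}\in\arg\min_y\Big\{w^k\psi(y)+\ip{\nabla_yH(x^{k+1},y^k)}{y-y^k}
+\tfrac{\beta_k}{2}\|y-y^k\|_{B_k}^2\Big\},\qquad w^k=\phi'(\psi(y^k)).
\]
The main theorem of \cite{Y} states that bounded CPALM sequences have finite length
and converge to a critical point if $F$ is a KL function, $\psi$ is convex and
Lipschitz, and $\phi'$ is locally Lipschitz on $[0,\infty)$. The last hypothesis
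excludes $\phi(r)=r^p$, $0<p<1$, one of the two penalties tested there. Without it,
\eqref{relerr} can fail completely. For $\phi(r)=\sqrt r$, $\psi(y)=y^2$,
$H=-y/2$, unit steps and $y^0>0$, the iterates
$y^{k+1}=y^k(y^k+\frac12)/(y^k+1)$ decrease to $0$, while $F'(y^k)=\frac12$ for
all $k$.

A locally Lipschitz outer derivative is also assumed in the whole-sequence results
for composite terms of Ochs et al.\ \cite{ODBP}, Repetti and Wiaux \cite{RWi},
Hien et al.\ \cite{HPG} and, recently, Lauga \cite{La}. For differences of convex
functions, Liu, Pong and Takeda \cite{LPT} avoid differentiability through a
conjugate potential, but their slopes stay bounded. For $\ell_p$ penalties,
unbounded weights have been treated by support identification or thresholding
\cite{LZW,WZW,WLZ}, which depends on the form of $\psi$. Closest in spirit is the
scaled KL inequality of Chen, Fan and So \cite{CFS} for Bregman methods. They prove
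it for continuous subanalytic objectives and a class of separable $C^3$ kernels
whose second derivative has an integrable square root.

In this work $\phi$ is a continuous, concave and nondecreasing function of $m$
nonnegative variables, $\psi$ is a continuous map, and the data are definable. Let
$\lambda(r)$ be the largest slope of $\phi$ in a variable whose value is at least
$r$. For differentiable $\phi$ and $m=1$ this is $\phi'(r)$. We show that
\begin{equation}\label{intro}
\int_0\sqrt{\frac{\lambda(r)}{r}}\;dr<\infty
\end{equation}
is the exact condition on $\lambda$ that guarantees convergence.
\begin{itemize}
\item Under \eqref{intro}, every CPALM sequence with a limit point has finite
length (Theorem \ref{main}). Together with the criticality result of Theorem
\ref{crit}, this contains the theorem of \cite{Y} for definable data.
\item For every definable $\lambda$ violating \eqref{intro}, there is an instance
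with slopes at most $5\lambda$ on which a bounded CPALM sequence diverges, although
$F$ is convex, smooth and semialgebraic (Theorem \ref{sharp}).
\end{itemize}
Condition \eqref{intro} is a first-order analogue of the integrability condition
in \cite{CFS}. Our main tool is a KL inequality in which the slope of $F$ is
replaced by the slope of a majorant plus the square root of the majorization gap.
Definability is a stronger hypothesis than the KL property of $F$, but the latter
does not suffice in this generality (Remark \ref{KLrem}).

Section \ref{prelim} collects the background, and Section \ref{method} states the
method and the assumptions. The results are proved in Section \ref{theory} and
applied in Section \ref{appl}. Section \ref{concl} lists what remains open.

\section{Notation and Preliminaries}\label{prelim}

We write $\R_+=[0,\infty)$, $e_j$ for the $j$th coordinate vector, and
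$\|u\|_A^2=\ip{u}{Au}$. For $w\in[0,\infty]^m$ and $c\in\R^m_+$, the sum
$\ip wc=\sum_jw_jc_j$ is formed with the convention $\infty\cdot0=0$.

\subsection{Subdifferential and Critical Points}

The Fr\'echet and limiting subdifferentials are denoted by $\hat\partial$ and
$\partial$. Thus $v\in\hat\partial\Phi(z)$ means that $\Phi(z)$ is finite and
$\Phi(u)\ge\Phi(z)+\ip v{u-z}+o(\|u-z\|)$. A point $z$ is \emph{critical} if
$0\in\partial\Phi(z)$.

\begin{proposition}[{\cite[Chapters 8--10]{RW}}]\label{calc}
Let $\Phi$ be proper and lower semicontinuous.
\begin{itemize}
\item[(i)] $\hat\partial\Phi\subset\partial\Phi$, and $0\in\hat\partial\Phi(z)$ at
a local minimizer $z\in\dom\Phi$.
\item[(ii)] Adding a $C^1$ function shifts both subdifferentials by its gradient.
For a block-separable sum, each is the product of the block subdifferentials.
\item[(iii)] If $\Psi$ is $L$-Lipschitz near $z$, then
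$\partial(\Phi+\Psi)(z)\subset\partial\Phi(z)+\{v:\|v\|\le L\}$.
\item[(iv)] If $v^k\in\partial\Phi(z^k)$ and
$(z^k,\Phi(z^k),v^k)\to(z,\Phi(z),v)$ with $z\in\dom\Phi$, then
$v\in\partial\Phi(z)$.
\end{itemize}
\end{proposition}

\subsection{Definable Functions and the Kurdyka--{\L}ojasiewicz Property}

``Definable'' refers to an o-minimal structure on the real field \cite{DM}. The
structure is \emph{polynomially bounded} if every definable function of one
variable grows at most polynomially at infinity. Semialgebraic functions, real
powers, and restrictions of analytic functions to compact boxes all belong to one
polynomially bounded structure. We use the following facts. See \cite{DM} for
(i)--(iv) and \cite{Sp} for (v).

\begin{proposition}\label{omin}
\begin{itemize}
\item[(i)] Sets given by first-order formulas in definable sets are definable. This
covers infima, derivatives and Fr\'echet subdifferentials of definable families.
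\item[(ii)] A definable condition on $t$ holds for all small $t>0$ or fails for all
small $t>0$. A real definable function on $(0,\eta)$ is $C^1$ and monotone near $0$.
\item[(iii)] A definable family of nonempty sets has a definable selection.
\item[(iv)] In a polynomially bounded structure, a positive definable function on
$(0,\eta)$ is asymptotic at $0$ to $ct^\theta$ for some $c>0$, $\theta\in\R$.
Continuous definable functions on compact sets are H\"older continuous.
\item[(v)] Every o-minimal structure has an o-minimal expansion that contains
$\exp$ and is closed under antiderivatives of continuous functions of one variable.
\end{itemize}
\end{proposition}

Let $\Gamma_\eta$ be the class of continuous concave functions
$\Theta:[0,\eta)\to\R_+$ with $\Theta(0)=0$ that are $C^1$ with $\Theta'>0$ on
$(0,\eta)$. The KL property of $F$ at $\bar z$ asks for $\eta>0$ and
$\Theta\in\Gamma_\eta$ such that
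$\Theta'(F(z)-F(\bar z))\dist(0,\partial F(z))\ge1$ for all $z$ near $\bar z$ with
$0<F(z)-F(\bar z)<\eta$. Lower semicontinuous definable functions have this
property \cite{Ku,BDLS}.

\section{The Method and Its Assumptions}\label{method}

Let $z=(z_1,\dots,z_N)\in\R^n$ with $z_i\in\R^{n_i}$. Split $\{1,\dots,m\}$ into
sets $I_1,\dots,I_N$, some of which may be empty. We consider
\begin{equation}\label{prob}
\min_z\;F(z)=H(z)+\sum_{i=1}^Nf_i(z_i)+\phi(\psi(z)),\qquad
\psi=(\psi_1,\dots,\psi_m),
\end{equation}
where $\psi_j$ depends only on $z_i$ when $j\in I_i$.

\begin{definition}
A vector $w\in[0,\infty]^m$ is a \emph{weight vector} at $a\in\R^m_+$ if
$\ip wa<\infty$ and
\begin{equation}\label{weight}
\phi(c)-\ip wc\le\phi(a)-\ip wa\qquad\text{for all }c\in\R^m_+ .
\end{equation}
\end{definition}

For $w\in[0,\infty]^m$ put
\[
h_i^w=f_i+\sum_{j\in I_i}w_j\psi_j,\qquad Q_w(z)=H(z)+\sum_{i=1}^Nh_i^w(z_i).
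\]
If $w$ is a weight vector at $\psi(z)$, then $Q_w$ is, up to a constant, a majorant
of $F$ that is exact at $z$. An infinite weight $w_j$ imposes the constraint
$\psi_j=0$. Write $z^{k,i}=(z_1^{k+1},\dots,z_i^{k+1},z_{i+1}^k,\dots,z_N^k)$.

\medskip
\noindent{\bf CPALM for problem \eqref{prob}}
\begin{itemize}
\item[1.] Choose $z^0\in\dom F$.
\item[2.] For $k=0,1,\dots$:
\begin{itemize}
\item[2.1.] Choose a weight vector $w^k$ at $\psi(z^k)$.
\item[2.2.] For $i=1,\dots,N$, choose a symmetric matrix $A_i^k$ and compute
\begin{equation}\label{step}
z_i^{k+1}\in\arg\min_u\Big\{h_i^{w^k}(u)+\ip{\nabla_iH(z^{k,i-1})}{u-z_i^k}
+\tfrac12\|u-z_i^k\|^2_{A_i^k}\Big\}.
\end{equation}
\end{itemize}
\end{itemize}

\begin{assumption}\label{A1}
Each $f_i$ is proper, lower semicontinuous and bounded below. The function $H$ is
$C^1$, and $\nabla H$ is Lipschitz on bounded sets. Each $\psi_j$ is continuous
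with values in $\R_+$. The function $\phi:\R_+^m\to\R$ is continuous, concave and
nondecreasing in each variable.
\end{assumption}

\begin{assumption}\label{A2}
There are $\bar a\ge\underline a>0$ and $\gamma>1$ such that, for all $i$ and $k$,
$\underline aI\preceq A_i^k\preceq\bar aI$ and
\begin{equation}\label{desc}
H(z^{k,i})\le H(z^{k,i-1})+\ip{\nabla_iH(z^{k,i-1})}{z_i^{k+1}-z_i^k}
+\tfrac1{2\gamma}\|z_i^{k+1}-z_i^k\|^2_{A_i^k}.
\end{equation}
\end{assumption}

\begin{assumption}\label{A3}
The restrictions of $H$, $f_i$, $\psi_j$ and $\phi$ to bounded boxes are definable
in a common o-minimal structure.
\end{assumption}

For $0<r<R$ define the nonincreasing \emph{slope bound}
\[
\lambda_R(r)=\sup\Big\{\frac{\phi(c+he_j)-\phi(c)}h:\ 1\le j\le m,\ h>0,\
c_j\ge r,\ \ c,\,c+he_j\in[0,R]^m\Big\}.
\]

\begin{assumption}\label{A4}
For every $R>0$, $\int_0^R\sqrt{\lambda_R(r)/r}\,dr<\infty$.
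\end{assumption}

\begin{remark}\label{rem}
\begin{itemize}
\item[(i)] A weight vector always exists. Put $w_j=\infty$ where $a_j=0$, and take
the other entries from a supergradient of $\phi$ on the face of $\R_+^m$ that has
$a$ in its relative interior. The objective in \eqref{step} is lower
semicontinuous, coercive and finite at $z_i^k$, so the method is well defined.
\item[(ii)] By concavity, each quotient defining $\lambda_R(r)$ is at most
$(\phi(c)-\phi(c-re_j))/r$. Hence $r\lambda_R(r)$ is bounded, and Assumption
\ref{A4} holds whenever $\phi$ is H\"older on bounded sets. By Proposition
\ref{omin}(iv) it is automatic in polynomially bounded structures. If $m=1$ and
$\phi(r)=(\log\frac1r)^{-\beta}$ near $0$, it holds exactly when $\beta>1$.
\item[(iii)] The problem of \cite{Y} has $N=2$ and $m=1$. If its $\psi$ is not
finite everywhere, extend it from its domain to a nonnegative Lipschitz function
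and let $f_2$ be the indicator of that domain. Its step rule gives Assumption
\ref{A2} with $A_1^k=\alpha_kA_k$ and $A_2^k=\beta_kB_k$, by the descent lemma, and
its $\lambda_R$ is bounded. The two-block scheme in \cite{Y} is displayed with
$x^k$ in the $y$-step. We use $x^{k+1}$, as do the subgradient estimate, the
multi-block scheme and the experiments of that paper.
\end{itemize}
\end{remark}

\section{Theoretical Analysis}\label{theory}

Assumptions \ref{A1} and \ref{A2} are in force throughout this section, and
$\{z^k\}$ denotes a CPALM sequence. We put $a^k=\psi(z^k)$ and
\[
\Delta_k=z^{k+1}-z^k,\qquad D_k=F(z^k)-F(z^{k+1}),\qquad
\delta=\tfrac12(1-\gamma^{-1})\,\underline a .
\]

\subsection{Basic Properties}

The usual descent estimate discards the gap between $F$ and its majorant. We keep
this gap, because it will take the place of a Lipschitz bound on $\phi'$.

\begin{lemma}[Sufficient decrease]\label{dec}
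For every $k$,
\[
D_k\ge\delta\|\Delta_k\|^2+E_k,\qquad
E_k:=\big[\phi(a^k)-\ip{w^k}{a^k}\big]-\big[\phi(a^{k+1})-\ip{w^k}{a^{k+1}}\big]\ge0.
\]
If $\{z^k\}$ has a limit point, then $F(z^k)$ has a finite limit and $\Delta_k\to0$.
\end{lemma}

\begin{proof}
Compare $z_i^{k+1}$ with $z_i^k$ in \eqref{step}, add \eqref{desc}, and sum over
$i$. This gives $Q_{w^k}(z^{k+1})\le Q_{w^k}(z^k)-\delta\|\Delta_k\|^2$. Since
$F=Q_w+\phi\circ\psi-\ip w\psi$ wherever $Q_w$ is finite, the first inequality
follows, and $E_k\ge0$ is \eqref{weight}. If $\bar z$ is a limit point, lower
semicontinuity gives $\lim F(z^k)\ge F(\bar z)>-\infty$. Hence $D_k\to0$.
\end{proof}

\subsection{Approaching the Set of Limit Points}

Fix an open ball $U\subset\R^n$ and $R>0$ with $\psi(U)\subset[0,R)^m$. For $z\in U$
and $w\in[0,\infty]^m$ with $\ip w{\psi(z)}<\infty$, define the \emph{gap}
\[
E(z,w)=\sup_{c\in[0,R]^m}\big[\phi(c)-\ip wc\big]
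-\big[\phi(\psi(z))-\ip w{\psi(z)}\big]\ge0.
\]
The \emph{majorant slope} of $F$ at $z\in U$ is
\[
S(z)=\inf\big\{\|v\|+\sqrt{E(z,w)}:\ w\in[0,\infty]^m,\ v\in\hat\partial Q_w(z)\big\},
\qquad\inf\emptyset=\infty .
\]

\begin{lemma}[A bound on the majorant slope]\label{slope}
There is $C>0$ such that $S(z^{k+1})\le C\sqrt{D_k}$ whenever $z^k,z^{k+1}\in U$.
\end{lemma}

\begin{proof}
By \eqref{step} and Proposition \ref{calc}(i),(ii), the vector $v^{k+1}$ with blocks
\[
v_i^{k+1}=\nabla_iH(z^{k+1})-\nabla_iH(z^{k,i-1})-A_i^k(z_i^{k+1}-z_i^k)
\]
belongs to $\hat\partial Q_{w^k}(z^{k+1})$. If $L$ is a Lipschitz constant of
$\nabla H$ on a box containing $U$, then
$\|v^{k+1}\|\le(\sqrt NL+\bar a)\|\Delta_k\|$. Also $E(z^{k+1},w^k)\le E_k$ by
\eqref{weight}. Lemma \ref{dec} gives the claim with
$C=1+(\sqrt NL+\bar a)/\sqrt\delta$.
\end{proof}

\begin{lemma}[Properties of limit points]\label{limit}
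Suppose that $(z^k,w^k)\to(z^*,w^*)$ in $\R^n\times[0,\infty]^m$ along a
subsequence. Then $w^*$ is a weight vector at $a^*=\psi(z^*)$, and for all $i$ and $u$,
\begin{equation}\label{limineq}
h_i^{w^*}(z_i^*)\le h_i^{w^*}(u)+\ip{\nabla_iH(z^*)}{u-z_i^*}
+\tfrac{\bar a}2\|u-z_i^*\|^2 .
\end{equation}
In particular, $0\in\hat\partial Q_{w^*}(z^*)$.
\end{lemma}

\begin{proof}
All limits are taken along the subsequence, and $z^*\in\dom F$ by Lemma \ref{dec}.
From \eqref{weight} we have $w_j^ka_j^k\le\phi(a^k)-\phi(a^k-a_j^ke_j)$. If
$w_j^*=\infty$, boundedness of the right side forces $a_j^*=0$, and then the right
side tends to $0$. Thus $\ip{w^k}{a^k}\to\ip{w^*}{a^*}<\infty$. Moreover,
$\ip{w^k}c\to\ip{w^*}c$ whenever the latter is finite. So \eqref{weight} passes to
the limit.

For the same reason, $h_i^{w^k}(u)\to h_i^{w^*}(u)$ whenever the latter is finite.
Since $z^{k+1}\to z^*$ and the terms with $w_j^*=\infty$ are nonnegative,
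$\liminf h_i^{w^k}(z_i^{k+1})\ge h_i^{w^*}(z_i^*)$. Comparing $z_i^{k+1}$ with $u$ in
\eqref{step} and passing to the limit gives \eqref{limineq}.
\end{proof}

\subsection{A Kurdyka--{\L}ojasiewicz Inequality for Majorants}

\begin{proposition}\label{MKL}
Let Assumptions \ref{A3} and \ref{A4} hold, and let $F^*\in\R$. There are $\eta>0$
and $\Theta\in\Gamma_\eta$ such that
\[
\Theta'(F(z)-F^*)\,S(z)\ge1\qquad\text{for all $z\in U$ with }F^*<F(z)<F^*+\eta .
\]
In a polynomially bounded structure one can take $\Theta(t)=ct^{1-\theta}$ with
$\frac12<\theta<1$.
\end{proposition}

As in Kurdyka's proof of the classical inequality \cite{Ku}, we follow a definable
curve of almost least slope. The additional idea is to test the majorant chosen at
one point of the curve against a slightly higher point. Since the majorant is
almost flat and $F$ rises, the weights must change quickly between the two points.
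Assumption \ref{A4} limits how quickly they can change.

\begin{proof}
Write $\lambda=\lambda_R$. The function
$\sigma(t)=\inf\{S(z):z\in U,\ F(z)=F^*+t\}$ is definable, where $[0,\infty]$ is
identified with $[0,1]$ through $w\mapsto w/(1+w)$. If $\sigma(0+)\in(0,\infty]$,
then $\Theta(t)=t^{1/3}$ works for small $\eta$. Assume $\sigma(0+)=0$ and put
$s(t)=\sigma(t)+t$. Near $0$, the function $s$ is positive, continuous and
increasing.

It suffices to prove that $1/s$ is integrable at $0$. Indeed, $\sigma(t)<t$ then
cannot hold for all small $t$, so $\sigma\ge s/2$ near $0$ by Proposition
\ref{omin}(ii). Hence $\Theta(t)=2\int_0^t1/s$ works. In the polynomially bounded
case $s(t)\sim ct^\theta$, integrability forces $\theta<1$, and $\theta$ may be
enlarged.

Suppose, then, that $1/s$ is not integrable at $0$. We shall repeatedly use that
\begin{equation}\label{princ}
g\ge0\text{ definable and integrable at }0\quad\Longrightarrow\quad
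s(t)g(t)\to0\ \text{ as }t\downarrow0 .
\end{equation}
This holds because $sg$ has a limit in $[0,\infty]$, and a nonzero limit would give
$1/s=O(g)$.

By Proposition \ref{omin}(iii) there are definable curves $z(t)\in U$, $w(t)$ and
$v(t)$ with
\[
F(z(t))=F^*+t,\quad v(t)\in\hat\partial Q_{w(t)}(z(t)),\quad
\|v(t)\|\le s(t),\quad E(z(t),w(t))\le s(t)^2 .
\]
Put $b(t)=\psi(z(t))$. We restrict $t$ to a small interval on which the finitely
many real definable functions used below are $C^1$ and monotone. We may also assume
that each $b_j$ is identically zero or positive. In the second case $w_j$ is finite.

Let $J_0$ consist of the indices with $b_j\equiv0$, together with those for which
$b_j>0$, $b_j(0+)=0$ and $\lambda(b_j)b_j'\le1/(4m)$ near $0$. For these indices
$b_j$ is nondecreasing. Let $J$ be the set of the remaining indices. Finally, put
\[
\tau=\tau(t)=t+8s(t)^2 .
\]

\emph{Step 1: differentiation along the curve.} For fixed $t$, the function
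\[
r\mapsto Q_{w(t)}(z(r))=F^*+r-\phi(b(r))+\ip{w(t)}{b(r)}
\]
is finite and differentiable. The subgradient inequality, applied on both sides of
$t$, shows that its derivative at $t$ is $\ip{v(t)}{z'(t)}$. The coordinates of $z$
are bounded and monotone, so $\|z'\|$ is integrable. By \eqref{princ},
$|\ip v{z'}|\le\frac12$ near $0$. Dropping the nonnegative terms $w_jb_j'$ with
$j\in J_0$, we obtain
\begin{equation}\label{s1}
(\phi\circ b)'\ge\tfrac12+\sum_{j\in J}w_jb_j' .
\end{equation}

\emph{Step 2: testing the majorant.} Define $c$ by $c_j=b_j(t)$ for $j\in J_0$ and
$c_j=b_j(\tau)$ for $j\in J$. Changing one coordinate at a time gives
\[
\phi(b(\tau))-\phi(c)\le\sum_{j\in J_0}\int_{b_j(t)}^{b_j(\tau)}\lambda(r)\,dr
\le\frac{\tau-t}4 .
\]
The bound on the gap at $t$ gives
\[
\phi(c)-\phi(b(t))\le s(t)^2+\sum_{j\in J}w_j(t)\big(b_j(\tau)-b_j(t)\big).
\]
Add these inequalities and compare with the integral of \eqref{s1} over $[t,\tau]$.
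Since $(\tau-t)/4=2s(t)^2$ and $w_j,b_j$ are monotone,
\begin{equation}\label{s2}
s(t)^2\le\sum_{j\in J}\int_t^\tau\big(w_j(t)-w_j(r)\big)b_j'(r)\,dr
\le\sum_{j\in J}|w_j(\tau)-w_j(t)|\,|b_j(\tau)-b_j(t)| .
\end{equation}

\emph{Step 3: each term on the right is $o(s(t)^2)$.} Fix $j\in J$, and put
$\zeta=\sqrt{w_jb_j}$ and $g=|b_j'|/b_j$. Testing the gap with
$c=b-\frac12b_je_j$ yields
\begin{equation}\label{zeta}
\zeta^2\le\lambda(b_j/2)\,b_j+2s^2 .
\end{equation}
So $\zeta$ is bounded, by Remark \ref{rem}(ii). We claim that
\begin{equation}\label{claim}
s^2g\to0\qquad\text{and}\qquad s\zeta g\to0 .
\end{equation}
If $b_j(0+)>0$, then $g$ is integrable and \eqref{claim} follows from
\eqref{princ}. If $b_j(0+)=0$, then $\lambda(b_j)b_j'>1/(4m)$ near $0$, because
$j\notin J_0$. By Assumption \ref{A4}, the function
$\pi=\sqrt{\lambda(b_j/2)/b_j}\;b_j'$ is integrable, so $s\pi\to0$. Now
$\pi^2\ge\lambda(b_j)b_j'\,g\ge g/(4m)$, which gives $s^2g\to0$. By \eqref{zeta},
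$s\zeta g\le s\pi+\sqrt2\,s^2g\to0$. This proves \eqref{claim}.

As $\zeta$ is bounded and monotone, \eqref{princ} also gives $s|\zeta'|\to0$. Since
$s\ge s(t)$ on $[t,\tau]$ and $\tau\to0$, integration yields
\[
\int_t^\tau g=o(1),\qquad\int_t^\tau\zeta g=o(s(t)),\qquad
\int_t^\tau|\zeta'|=o(s(t)).
\]
Therefore
$\zeta(t)\int_t^\tau g\le\int_t^\tau\zeta g+\int_t^\tau|\zeta'|\int_t^\tau g=o(s(t))$.
Let $\varrho=b_j(\tau)/b_j(t)-1$, so that $|\log(1+\varrho)|=\int_t^\tau g$. We have
shown that
\[
\varrho=o(1),\qquad\zeta(t)\varrho=o(s(t)),\qquad\zeta(\tau)-\zeta(t)=o(s(t)).
\]
Substituting $w_j=\zeta^2/b_j$, we conclude that
\[
\big(w_j(\tau)-w_j(t)\big)\big(b_j(\tau)-b_j(t)\big)
=\frac{\big(\zeta(\tau)-\zeta(t)\big)\big(\zeta(\tau)+\zeta(t)\big)\varrho
-\zeta(t)^2\varrho^2}{1+\varrho}=o(s(t)^2).
\]
This contradicts \eqref{s2}.
\end{proof}

\subsection{Convergence of CPALM to Critical Points}

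\begin{theorem}[Convergence]\label{main}
Let Assumptions \ref{A1}--\ref{A4} hold, and let $\{z^k\}$ be a CPALM sequence that
has a limit point.
\begin{itemize}
\item[(i)] The sequence has finite length: $\sum_k\|z^{k+1}-z^k\|<\infty$.
\item[(ii)] Its limit $z^*$ satisfies $0\in\hat\partial Q_{w^*}(z^*)$ for some
weight vector $w^*$ at $\psi(z^*)$.
\item[(iii)] If the structure is polynomially bounded, Assumption \ref{A4} can be
omitted, and $\|z^k-z^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$ for some
$\theta\in(\frac12,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply the summation argument of \cite{AB,ABS} to $\sqrt{D_k}$. Let $z^*$ be a
limit point and $U$ the open unit ball around it. Put $F^*=\lim F(z^k)$ and
$t_k=F(z^k)-F^*$. If some $t_k$ vanishes, the sequence is eventually constant by
Lemma \ref{dec}, and (i) and (iii) are clear. Otherwise take $\eta$ and $\Theta$
from Proposition \ref{MKL}.

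(i) Suppose that $z^l,z^{l+1}\in U$ and $t_l<\eta$. Lemma \ref{slope}, Proposition
\ref{MKL} and the concavity of $\Theta$ give
\[
D_{l+1}\le C\sqrt{D_l}\;\Theta'(t_{l+1})D_{l+1}
\le C\sqrt{D_l}\,\big(\Theta(t_{l+1})-\Theta(t_{l+2})\big).
\]
Hence $2\sqrt{D_{l+1}}\le\sqrt{D_l}+C(\Theta(t_{l+1})-\Theta(t_{l+2}))$. Summing
and using $D_K\le t_K$, we find that
\begin{equation}\label{tail}
\sqrt\delta\sum_{l=K}^k\|\Delta_l\|\le\sum_{l=K}^k\sqrt{D_l}
\le2\sqrt{t_K}+C\Theta(t_K)
\end{equation}
whenever $t_K<\eta$ and $z^K,\dots,z^k\in U$. Choose $K$ with $t_K<\eta$ and
$\|z^K-z^*\|+\delta^{-1/2}(2\sqrt{t_K}+C\Theta(t_K))<1$. By induction,
\eqref{tail} keeps all later iterates in $U$. Letting $k\to\infty$ proves (i).

(ii) Since $[0,\infty]^m$ is compact, this follows from Lemma \ref{limit}.

(iii) Assumption \ref{A4} holds by Remark \ref{rem}(ii). With
$\Theta(t)=ct^{1-\theta}$ we have $t_{k+1}^{2\theta}\le C'(t_k-t_{k+1})$ for large
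$k$. The difference $t_{k+1}^{1-2\theta}-t_k^{1-2\theta}$ is then at least
$(2\theta-1)4^{-\theta}/C'$ if $t_{k+1}\ge t_k/2$, and at least
$(2^{2\theta-1}-1)t_0^{1-2\theta}$ otherwise. So $t_k=O(k^{-1/(2\theta-1)})$, and
\eqref{tail} gives $\|z^k-z^*\|=O(t_k^{1-\theta})$.
\end{proof}

Part (ii) says that $z^*$ is critical for a majorant that is exact at $z^*$. With
infinite weights this need not make $z^*$ critical for $F$. For instance, if
$\phi(r)=\sqrt r$, $\psi(y)=y^2$ and $H(y)=(y-2)^2$, then the noncritical point $0$
is fixed. This is the familiar defect of Weiszfeld's method \cite{Kuhn}. The next
theorem shows that, with one composite term per block and locally Lipschitz $\psi$,
landing exactly on such a singularity is the only obstruction.

Let $\phi(c)=\sum_j\phi_j(c_j)$, with each $\phi_j$ differentiable on $(0,\infty)$,
and let $\phi_j'(0)\in[0,\infty]$ be the right derivative. By concavity,
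$\phi_j':\R_+\to[0,\infty]$ is continuous. Call $j$ \emph{singular} at $z^*$ if
$\psi_j(z^*)=0$ and $\phi_j'(0)=\infty$, and \emph{regular} otherwise.

\begin{theorem}[Criticality]\label{crit}
Let $\phi$ be as above, let $w_j^k=\phi_j'(\psi_j(z^k))$, and suppose that
$z^k\to z^*$. Assume that $\psi_j$ is Lipschitz near $z^*$ for each regular $j$, and
that each block $i$ satisfies one of the following conditions.
\begin{itemize}
\item[(a)] $I_i$ has no singular index, or it has exactly one singular index $j$
and $\psi_j(z^k)>0$ for all $k$.
\item[(b)] $f_i$ is Lipschitz near $z_i^*$, and the common zero set $Z$ of the
singular $\psi_j$, $j\in I_i$, satisfies
\[
\frac1{\dist(u,Z)}\sum_{j\in I_i\ \mathrm{singular}}
\big(\phi_j(\psi_j(u))-\phi_j(0)\big)\to\infty\qquad\text{as }u\to z_i^*,\ u\notin Z.
\]
\end{itemize}
Then $0\in\partial F(z^*)$.
\end{theorem}

\begin{proof}
Fix $i$. Write $u^k=z_i^k$, $u^*=z_i^*$, $g^k=\nabla_iH(z^{k,i-1})$,
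$g^*=\nabla_iH(z^*)$ and $h=f_i+\sum_{j\in I_i}\phi_j\circ\psi_j$. By Proposition
\ref{calc}(ii) we must show that $-g^*\in\partial h(u^*)$. Below, $\sum'$ runs over
the regular indices in $I_i$. For these,
$w_j^k\to w_j^*=\phi_j'(\psi_j(u^*))<\infty$.

(a) The iterates themselves need not be almost critical, so we construct nearby
points that are. Put
\[
P_k(u)=f_i(u)+{\sum}'w_j^k\psi_j(u)+\ip{g^k}{u-u^k}+\tfrac12\|u-u^k\|^2_{A_i^k}
+\|u-u^{k+1}\|^2 .
\]
Suppose first that there is a singular index, and label it $0$. The numbers
$r_k=\psi_0(u^k)$ are positive and tend to $0$. We restrict $k$ to the infinite set
on which $r_{k+1}<r_k$. By \eqref{step}, for all $u$,
\begin{equation}\label{Pk}
P_k(u^{k+1})+w_0^kr_{k+1}+\|u-u^{k+1}\|^2\le P_k(u)+w_0^k\psi_0(u).
\end{equation}
Let $\hat u^k$ minimize the coercive, lower semicontinuous function
$T_k=P_k+\phi_0\circ\psi_0$ over $\{\psi_0\le r_{k+1}\}$. If
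$r_{k+1}\le\psi_0(u)\le r_k$, concavity gives
$\phi_0(\psi_0(u))-\phi_0(r_{k+1})\ge w_0^k(\psi_0(u)-r_{k+1})$, and so
$T_k(u)\ge T_k(u^{k+1})$ by \eqref{Pk}. Hence $\hat u^k$ minimizes $T_k$ over
$\{\psi_0\le r_k\}$, which is a neighborhood of $\hat u^k$ and contains $u^*$.
Moreover, \eqref{Pk} gives
\[
\|\hat u^k-u^{k+1}\|^2\le P_k(\hat u^k)-P_k(u^{k+1})\le\phi_0(r_{k+1})-\phi_0(0)\to0 .
\]
If there is no singular index, take $T_k=P_k$ and $\hat u^k=u^{k+1}$.

In both cases $\hat u^k$ is a local minimizer of $T_k$, $\hat u^k\to u^*$, and
$T_k(\hat u^k)\le T_k(u^*)$. The last inequality gives
$\limsup f_i(\hat u^k)\le f_i(u^*)$, so $h(\hat u^k)\to h(u^*)$. Now $T_k-h$ is the
sum of two functions. One is a quadratic whose gradient at $\hat u^k$ tends to
$g^*$. The other is $\sum'(w_j^k\psi_j-\phi_j\circ\psi_j)$, whose local Lipschitz
constant at $\hat u^k$ tends to $0$ by continuity of $\phi_j'$. Proposition
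\ref{calc} gives $\dist(-g^*,\partial h(\hat u^k))\to0$, and then
$-g^*\in\partial h(u^*)$.

(b) The function $P(u)=f_i(u)+\sum'w_j^*\psi_j(u)+\ip{g^*}{u-u^*}$ is
$L$-Lipschitz near $u^*$ for some $L$. By \eqref{limineq},
$P(\bar u)\ge P(u^*)-\frac{\bar a}2\|\bar u-u^*\|^2$ for all $\bar u\in Z$. For $u$
near $u^*$, let $\bar u$ be a nearest point of $Z$. Then
$\|\bar u-u^*\|\le2\|u-u^*\|$, so
\[
P(u)\ge P(u^*)-L\dist(u,Z)-2\bar a\|u-u^*\|^2 .
\]
By (b), the singular terms of $h$ increase by at least $L\dist(u,Z)$ from $u^*$ to
$u$. Each regular term changes by $w_j^*(\psi_j(u)-\psi_j(u^*))+o(\|u-u^*\|)$.
Therefore $h(u)\ge h(u^*)-\ip{g^*}{u-u^*}+o(\|u-u^*\|)$, that is,
$-g^*\in\hat\partial h(u^*)$.
\end{proof}

Under the hypotheses of \cite{Y} no index is singular, so (a) applies.

\subsection{Sharpness of the Growth Condition}

Spiralling descent sequences are classical for smooth functions without the KL
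property; see \cite{AMA}. In the following construction $F$ is convex and
semialgebraic, and the rotation comes only from the majorants.

\begin{theorem}[Sharpness]\label{sharp}
Let $\lambda:(0,1)\to(0,\infty)$ be nonincreasing and definable in some o-minimal
structure, with $\int_0^1\sqrt{\lambda(r)/r}\,dr=\infty$. There is an instance of
\eqref{prob} with $N=1$, $n=2$, $m=3$, $H=0$ and $A_1^k=I$ such that:
\begin{itemize}
\item[(i)] Assumptions \ref{A1}--\ref{A3} hold, and $\lambda_R(r)\le5\lambda(r)$
whenever $0<r<\min\{1,R\}$;
\item[(ii)] $F(z)=\max\{\|z\|-1,0\}^4$;
\item[(iii)] every CPALM sequence with $\|z^0\|-1$ positive and small enough is
bounded, and its set of limit points is the unit circle.
\end{itemize}
\end{theorem}

\begin{proof}
We work in the expansion given by Proposition \ref{omin}(v).

\emph{Step 1: two scalar functions.} For small $r>0$ write $\ell=\log(1/r)$, and put
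\[
\omega(r)=\min\{r\lambda(r),(\ell\log\ell)^{-2}\}.
\]
Near $0$, $\omega$ coincides with one of the two entries. In either case
$\int_0\sqrt{\omega(r)}\,dr/r=\infty$, and so $\omega\ge\ell^{-3}$ near $0$ by
Proposition \ref{omin}(ii). The positive functions $\omega$ and $\ell^2\omega$ tend
to $0$, so they are $C^1$ and increasing on some interval $(0,r_1]$. The limit of
$r\omega'/\omega$ at $0$ exists, and by l'H\^opital's rule it equals
$\lim\log\omega/\log r=0$. Define
\[
\phi_0(r)=\int_0^r\omega(x)\frac{dx}x,\qquad
\chi(r)=\int_r^{r_1}\sqrt{\omega(x)}\,\frac{dx}x .
\]
Then $\chi$ is decreasing and $\chi(0+)=\infty$. Monotonicity of $\ell^2\omega$ gives
$\phi_0\le\ell\omega\le\sqrt\omega/\log\ell$. Thus, as $r\to0$,
\begin{equation}\label{asym}
\phi_0=o(\sqrt\omega),\quad r\phi_0'=\omega,\quad r^2\phi_0''\sim-\omega,\quad
r\chi'=-\sqrt\omega,\quad r^2\chi''\sim\sqrt\omega .
\end{equation}

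\emph{Step 2: the outer function.} Take a semialgebraic $C^2$ function
$\mu:\R\to[\frac12,4]$ with $\mu(x)=x$ on $[1,3]$ and $\mu'=0$ outside $[0,4]$. For
small positive $c_1,c_2,c_3$ put
\[
\phi(c)=\sum_{j=1}^3\mu_j\,\phi_0(c_j),\qquad
\mu_1=\mu_3=1,\quad\mu_2=\mu\big(\chi(c_2)-\chi(c_1)\big).
\]
Write $\omega_j=\omega(c_j)$. Derivatives of $\mu$ contribute only where
$c_2\le c_1$, and there $\omega_2\le\omega_1$. By \eqref{asym}, each term containing
$\mu'$ or $\mu''$ is $o(\omega_j)$ in $c_j\partial_j\phi$ and
$o(\sqrt{\omega_i\omega_j})$ in $c_ic_j\partial_i\partial_j\phi$. Indeed, up to
bounded factors, such a term is $\sqrt{\omega_j}\,\phi_0(c_2)$ in a first or pure
second derivative, $\sqrt{\omega_i\omega_j}\,\phi_0(c_2)$ in the $(i,j)$ derivative,
or $\sqrt{\omega_i}\,\omega_2$ in the $(i,2)$ derivative, with $i,j\in\{1,2\}$.
Hence, as $c\to0$,
\begin{equation}\label{hess}
\partial_j\phi=(\mu_j+o(1))\frac{\omega_j}{c_j},\qquad
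-\nabla^2\phi=X\big(\diag(\mu_j)+o(1)\big)X,\qquad X=\diag(\chi'(c_j)).
\end{equation}
So on a small box $(0,r_0]^3$ the function $\phi$ is concave, and
$0<\partial_j\phi\le5\phi_0'(c_j)\le5\lambda(c_j)$. In particular it is uniformly
continuous and extends to $[0,r_0]^3$. We extend it to $\R_+^3$ by replacing each
$c_j$ with $\min\{c_j,r_0\}$. The result is bounded, continuous, concave,
nondecreasing and definable, and it satisfies the slope bound in (i).

\emph{Step 3: the inner functions.} Let
\[
u_1=\sin\vartheta-\cos\vartheta-3,\qquad u_2=\sin\vartheta-1,\qquad
u_3=\cos\vartheta-3\sin\vartheta-\tfrac14\sin2\vartheta-5 .
\]
These functions of $\vartheta$ are nonpositive and satisfy
\begin{equation}\label{twist}
u_2-u_1=2+\cos\vartheta,\qquad u_1'+(2+\cos\vartheta)u_2'+u_3'=\tfrac12 .
\end{equation}
For $z=(1+\varepsilon)(\cos\vartheta,\sin\vartheta)$ with
$0<\varepsilon\le\bar\varepsilon$, put $\rho=\chi(\varepsilon)$ and
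\[
\psi_j(z)=\chi^{-1}\big(\rho+u_j(\vartheta)\big)\ge\varepsilon .
\]
Here $\bar\varepsilon$ is so small that these values are defined and less than
$r_0$. At such points $\mu_2=2+\cos\vartheta$. Set $\psi_j=0$ on the unit disc, and
let $\psi_j$ be constant along rays for $\varepsilon\ge\bar\varepsilon$. Then $\psi$
is continuous and definable. Taking $f_1=\max\{\|z\|-1,0\}^4-\phi\circ\psi$
completes (i) and (ii).

\emph{Step 4: the iterates.} Let $\varepsilon_k=\|z^k\|-1$. Since $H=0$, the proof
of Lemma \ref{dec} gives $D_k\ge\frac12\|\Delta_k\|^2$. For small
$\varepsilon_0>0$ it follows inductively that
$\|\Delta_k\|\le\sqrt2\,\varepsilon_k^2$ and
$\varepsilon_k/2\le\varepsilon_{k+1}\le\varepsilon_k$. Below, $o(1)$ tends to $0$
with $\varepsilon_0$, uniformly in $k$.

We use $(\rho,\vartheta)$ as coordinates, and lift the angles so that
$d_k=(\rho_{k+1}-\rho_k,\vartheta_{k+1}-\vartheta_k)^{\sf T}=O(\varepsilon_k)$.
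Along the coordinate segment from $z^k$ to $z^{k+1}$, the quantity $\chi(\psi_j)$
varies by $O(\varepsilon_k)$. Thus $\log\psi_j$ varies by
$O(\varepsilon_k/\sqrt{\omega(\varepsilon_k/2)})=o(1)$, and $\chi'(\psi_j)$ varies by
a factor $1+o(1)$.

The only weight vector at $a^k$ is $\nabla\phi(a^k)$. So $z^{k+1}$ minimizes
\[
F(z)+\big[\ip{\nabla\phi(a^k)}{\psi(z)}-\phi(\psi(z))\big]+\tfrac12\|z-z^k\|^2 .
\]
We compute the gradients of these three terms at $z^{k+1}$ in the coordinates
$(\rho,\vartheta)$. The first is $(-\kappa_k,0)^{\sf T}$, where
$\kappa_k=4\varepsilon_{k+1}^3/|\chi'(\varepsilon_{k+1})|>0$. The second is
$Y^{\sf T}(\nabla\phi(a^k)-\nabla\phi(a^{k+1}))$, where the Jacobian $Y$ of $\psi$
has rows $(1,u_j')/\chi'(\psi_j)$. Integrating \eqref{hess} along the segment shows
that it equals
\[
\Big(\sum_j\mu_j(1,u_j')^{\sf T}(1,u_j')+o(1)\Big)d_k .
\]
The third is $(\diag(0,1)+o(1))d_k$, because
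$\|\partial z/\partial\rho\|=\varepsilon/\sqrt{\omega(\varepsilon)}=o(1)$ and
$\partial z/\partial\vartheta$ stays within $o(1)$ of a fixed unit vector on the
segment. By \eqref{twist}, the optimality condition is
\[
\left[\begin{pmatrix}4+\cos\vartheta_k&\frac12\\[2pt]
\frac12&1+\sum_j\mu_ju_j'(\vartheta_k)^2\end{pmatrix}+o(1)\right]d_k
=\begin{pmatrix}\kappa_k\\0\end{pmatrix}.
\]
The displayed matrix has bounded entries and determinant at least $\frac{11}4$. By
Cramer's rule, for small $\varepsilon_0$ there is $\nu>0$ such that
\[
\rho_{k+1}-\rho_k\ge\nu\kappa_k,\qquad
\vartheta_k-\vartheta_{k+1}\ge\nu(\rho_{k+1}-\rho_k)\qquad\text{for all }k.
\]
If $\varepsilon_k$ had a positive limit, $\rho_k$ would be bounded and $\kappa_k$
would be bounded away from $0$, contradicting the first inequality. So
$\varepsilon_k\to0$ and $\rho_k\to\infty$. By the second inequality
$\vartheta_k\to-\infty$, with increments tending to $0$. This proves (iii).
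\end{proof}

\begin{remark}\label{KLrem}
Even for $m=1$ and $\phi(r)=\sqrt r$, Assumption \ref{A3} cannot be replaced by the
KL property of $F$. Let $\Sigma$ be the closure of the spiral
$\{(1+e^{-\vartheta})(\cos\vartheta,\sin\vartheta):\vartheta\ge0\}$. Take $F$, $H$
and $A_1^k$ as in Theorem \ref{sharp}, $\psi=\dist(\cdot,\Sigma)$ and
$f_1=F-\sqrt\psi$, and start on the spiral with $\vartheta_0$ large. All weights are
infinite, so CPALM is the proximal point method for $F$ on $\Sigma$. Its steps have
length $O(e^{-2\vartheta_k})$, so
$0\le\vartheta_{k+1}-\vartheta_k=O(e^{-\vartheta_k})$. A finite limit of
$\vartheta_k$ would be a stationary point of $e^{-4\vartheta}$. Hence
$\vartheta_k\to\infty$, and the sequence diverges.
\end{remark}

\subsection{Extension to Inertial Steps}

A heavy-ball version of CPALM is suggested as future work in \cite{Y}. Add a vector
$\xi_i^k$ to the gradient in \eqref{step}, where
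\begin{equation}\label{inertia}
\|\xi^k\|\le\beta\|\Delta_{k-1}\|,\qquad0\le\beta<\delta,\qquad\Delta_{-1}=0 .
\end{equation}
This includes centering the proximal term at $z_i^k+\alpha(z_i^k-z_i^{k-1})$ when
$0\le\alpha<\delta/\bar a$.

\begin{proposition}
Theorems \ref{main} and \ref{crit} remain true under \eqref{inertia}.
\end{proposition}

\begin{proof}
We use a Lyapunov function as in \cite{iPiano}. The function
$\tilde F(z,d)=F(z)+\frac\delta2\|d\|^2$ again has the form \eqref{prob}. For
$\tilde z^k=(z^k,\Delta_{k-1})$, the proof of Lemma \ref{dec} gives
\[
\tilde F(\tilde z^k)-\tilde F(\tilde z^{k+1})\ge
E_k+\tfrac{\delta-\beta}2\big(\|\Delta_k\|^2+\|\Delta_{k-1}\|^2\big)
\ge E_k+\tfrac{\delta-\beta}6\|\tilde z^{k+1}-\tilde z^k\|^2 .
\]
If $\{z^k\}$ has a limit point, then $\Delta_k\to0$, so $\{\tilde z^k\}$ has one too.
The vector $(v^{k+1}-\xi^k,\delta\Delta_k)$ is a Fr\'echet subgradient of
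$Q_{w^k}(z)+\frac\delta2\|d\|^2$ at $\tilde z^{k+1}$. Thus the conclusions of Lemmas
\ref{dec} and \ref{slope} hold for $\tilde F$ and $\tilde z^k$ with new constants,
and the proof of Theorem \ref{main}(i),(iii) applies. Since $\xi^k\to0$, the proofs
of Lemma \ref{limit} and Theorem \ref{crit} are unchanged.
\end{proof}

\section{Applications}\label{appl}

In the following examples the penalties lie in a polynomially bounded structure, so
Assumption \ref{A4} is automatic. The matrices are chosen to satisfy Assumption
\ref{A2}, and separable penalties use the weights of Theorem \ref{crit}.

\subsection{$\ell_p^p$ penalization in parallel MRI}

The $\ell_p^p$ model of \cite{Y} is
\[
\min_{u,y}\;c_1\|\mathcal Au-\hat u\|^2+c_2\sum_j\|y_j\|^p
+c_3\sum_j\|y_j-\mathcal D_ju\|^2,\qquad0<p<1,
\]
with positive constants $c_1,c_2,c_3$, a sampling operator $\mathcal A$ and discrete
gradients $\mathcal D_j$. Here $\phi_j'(0)=\infty$, so the theorem of \cite{Y} does
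not apply. If $\mathcal A$ and the $\mathcal D_j$ have trivial common kernel, the
objective is coercive and every CPALM sequence is bounded. A singular block $y_j$
satisfies condition (b) with $Z=\{0\}$. Hence every CPALM sequence converges to a
critical point, with finite length and at a polynomial rate. Finite length persists
if closed semialgebraic constraints are imposed on the blocks.

\subsection{Spectral and nonseparable penalization}

Let $F(X)=H(X)+\sum_j\sigma_j(X)^p$, where the $\sigma_j$ are the singular values,
$0<p<1$, and $H$ is analytic. The functions $\psi_j=\sigma_j$ are Lipschitz and
semialgebraic but in general not convex. CPALM becomes the reweighted nuclear norm
iteration of \cite{LTYL}, without smoothing. At a limit of rank $r$, the set $Z$
consists of the matrices of rank at most $r$, and
$\dist(X,Z)\le\sum_{j>r}\sigma_j(X)$. So (b) holds, and bounded sequences converge to
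critical points.

Theorem \ref{main} also covers the overlapping group penalty
$\phi(c)=\sum_G(\sum_{j\in G}c_j)^p$, and the trimmed penalty that sums a fixed number
of the smallest $c_j^p$. These are in general neither separable nor Lipschitz, and
the second is not differentiable even in the open orthant.

\section{Concluding Remarks}\label{concl}

For definable data, finite length of CPALM sequences requires neither smoothness of
$\phi$ nor convexity or Lipschitz continuity of $\psi$. Among definable bounds on the
slopes of $\phi$, those that guarantee convergence are exactly those satisfying
\eqref{intro}. Two questions are not settled here. The divergent instances of
Theorem \ref{sharp} use a nonseparable function of three variables, and we do not
know whether Assumption \ref{A4} can be dropped when $\phi$ is separable or $m\le2$.
Also, outside the cases of Theorem \ref{crit}, we have shown only that the limit is
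critical for an exact majorant of $F$.

\begin{thebibliography}{99}\small
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of
descent methods for analytic cost functions, \emph{SIAM J. Optim.} 16 (2005).
\bibitem{AB} H. Attouch and J. Bolte, On the convergence of the proximal algorithm
for nonsmooth functions involving analytic features, \emph{Math. Program.} 116 (2009).
\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, Convergence of descent methods
for semi-algebraic and tame problems, \emph{Math. Program.} 137 (2013).
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, Clarke subgradients
of stratifiable functions, \emph{SIAM J. Optim.} 18 (2007).
\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, Proximal alternating linearized
minimization for nonconvex and nonsmooth problems, \emph{Math. Program.} 146 (2014).
\bibitem{CFS} H. Chen, J. Fan and A. M.-C. So, A unified framework for iterate
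convergence of Bregman proximal methods, arXiv:2608.05536.
\bibitem{DM} L. van den Dries and C. Miller, Geometric categories and o-minimal
structures, \emph{Duke Math. J.} 84 (1996).
\bibitem{HPG} L. T. K. Hien, D. N. Phan and N. Gillis, An inertial block majorization
minimization framework for nonsmooth nonconvex optimization, arXiv:2010.12133.
\bibitem{Kuhn} H. W. Kuhn, A note on Fermat's problem, \emph{Math. Program.} 4 (1973).
\bibitem{Ku} K. Kurdyka, On gradients of functions definable in o-minimal structures,
\emph{Ann. Inst. Fourier} 48 (1998).
\bibitem{La} G. Lauga, A block-coordinate descent framework for non-convex composite
optimization. Application to sparse precision matrix estimation, arXiv:2601.21467.
\bibitem{LPT} T. Liu, T. K. Pong and A. Takeda, A refined convergence analysis of
pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection,
\emph{Comput. Optim. Appl.} 73 (2019).
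\bibitem{LZW} Z. Liu, Y. Zhao and C. Wu, An iterative support shrinking algorithm for
$\ell_p$-$\ell_q$ minimization, arXiv:1801.09867.
\bibitem{LTYL} C. Lu, J. Tang, S. Yan and Z. Lin, Nonconvex nonsmooth low-rank
minimization via iteratively reweighted nuclear norm, arXiv:1510.06895.
\bibitem{iPiano} P. Ochs, Y. Chen, T. Brox and T. Pock, iPiano: inertial proximal
algorithm for nonconvex optimization, \emph{SIAM J. Imaging Sci.} 7 (2014).
\bibitem{ODBP} P. Ochs, A. Dosovitskiy, T. Brox and T. Pock, On iteratively reweighted
algorithms for nonsmooth nonconvex optimization in computer vision,
\emph{SIAM J. Imaging Sci.} 8 (2015).
\bibitem{RWi} A. Repetti and Y. Wiaux, Variable metric forward-backward algorithm for
composite minimization problems, \emph{SIAM J. Optim.} 31 (2021).
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis},
Springer, 1998.
\bibitem{Sp} P. Speissegger, The Pfaffian closure of an o-minimal structure,
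\emph{J. Reine Angew. Math.} 508 (1999).
\bibitem{WZW} H. Wang, H. Zeng and J. Wang, Relating $\ell_p$ regularization and
reweighted $\ell_1$ regularization, arXiv:1912.00723.
\bibitem{WLZ} C. Wu, X. Lin and Y. Zhao, On anisotropic non-Lipschitz restoration
model: lower bound theory and convergent algorithm, arXiv:2105.10703.
\bibitem{Y} M. Yashtini, Variable metric composite proximal alternating linearized
minimization for nonconvex nonsmooth optimization, arXiv:2209.06799.
\end{thebibliography}
\end{document}
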